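\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title[Near-optimal unreliability under a hard edge budget]{Near-optimal unreliability under a hard edge budget for simple graphs with a fixed failure probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A basic problem in network design is to select at most $k$ edges of a given graph so as to minimize the probability that independent edge failures disconnect the selected network. Barrera, Moreno, Mu\~noz and Romero solved it on series-parallel graphs by branch-and-bound. We study its approximability on arbitrary simple graphs, assuming that the failure probabilities lie in a fixed compact subinterval of $(0,1)$.

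If all edges have the same fixed failure probability, we give a randomized polynomial-time approximation scheme that never exceeds the budget. If the probabilities may differ, we obtain a constant factor within the budget, and a factor $1+\eps$ with $O(n)$ additional edges, where $n$ is the number of vertices. The difference between the two cases is inherent: with three suitable fixed probabilities, some constant factor is $\mathcal{NP}$-hard to achieve, even if $cn$ additional edges are allowed for a small constant $c>0$. The algorithms rest on a reduction that contracts almost all vertices of a reliable simple graph and changes its reliability by an asymptotically explicit factor.
\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Let $G=(V,E)$ be a simple connected graph with $n$ vertices and $m$ edges, in which each edge $e$ fails independently with probability $q_e$. For $F\subseteq E$, the \emph{unreliability} $U(F)$ is the probability that the surviving edges of $F$ do not connect $V$. Given a budget $k\ge n-1$, we want to approach
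\[ U^*=\min\{U(F): F\subseteq E,\ |F|\le k\}. \]
This is the most direct form of reliability optimization. See \cite{Boesch,Brown} for its history.

Evaluating a given network is well understood. Exact evaluation is $\#\mathcal P$-hard \cite{PB}, but it takes linear time on series-parallel graphs \cite{SW}. On all graphs there are fully polynomial randomized approximation schemes for $U(F)$, by Karger \cite{Karger}, and for $1-U(F)$, by Guo and Jerrum \cite{GJ}.

Much less is known about choosing the network. When $G$ is complete and the probabilities are identical, the question belongs to extremal graph theory; see \cite{Brand} for recent progress. For a prescribed $G$, the usual tools are metaheuristics and sample average approximation. Barrera, Moreno, Mu\~noz and Romero \cite{BMMR} review these methods and give an exact one for series-parallel graphs with non-identical probabilities. They turn the reductions of \cite{SW} into a nonconvex integer program, relax it by concave envelopes, and branch. They propose more general graphs as a direction for further work. None of these methods has a polynomial bound on the time needed to reach a guaranteed ratio. For the different problem of adding edges to increase two-terminal reliability, hardness results are given in \cite{Ke}.

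Guarantees are available when reliability is replaced by edge connectivity. Cheriyan and Thurimella \cite{CT} reach a prescribed connectivity in a simple graph with $O(n)$ edges more than the minimum. Lau and Zhou \cite{LZ} round any fractional network of total mass $k$ to $k+O(\sqrt{nk})$ edges without decreasing any cut. These results exceed the budget, and connectivity determines unreliability only up to a factor polynomial in $n$. We know of no earlier polynomial-time algorithm for general simple graphs that respects the budget and approximates $U^*$ within a factor independent of $n$.

We give such algorithms under one standing assumption: all $q_e$ lie in a \emph{fixed} interval $[q_-,q_+]\subset(0,1)$. Put $\Delta=\ln q_-/\ln q_+$.
\begin{itemize}
\item If all $q_e$ are equal, then for each fixed $\eps>0$ a randomized polynomial-time algorithm finds $F$ with $|F|\le k$ and $U(F)\le(1+\eps)U^*$ (Theorem~\ref{thm:ptas}). This is our main result.
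\item In general, we obtain the ratio $(1+\eps)q_-^{-O(\Delta)}$ with $k$ edges, and the ratio $1+\eps$ with $k+O(\Delta n)$ edges (Theorem~\ref{thm:const}).
\item There is an absolute $c>0$ such that, for fixed $q<c$ and probabilities in $\{q,q^3,q^5\}$, the ratio $c/q$ is $\mathcal{NP}$-hard to achieve, even with $k+cn$ edges (Theorem~\ref{thm:hard}).
\end{itemize}
Thus non-identical probabilities, the case emphasized in \cite{BMMR}, make the problem strictly harder to approximate unless $\mathcal{NP}\subseteq\mathcal{BPP}$.

All ratios refer to the failure probability. With fixed $q_e$, every network with $o(n\log n)$ edges fails with probability tending to one. The guarantees therefore have content for $k=\Omega(n\log n)$, and they complement the exact methods for sparse graphs. The polynomial running times have very large degree, and we make no claim of practical efficiency.

The main tool is a counterpart of the series-parallel reductions. In a reliable simple graph, all but $o(n)$ vertices lie in large \emph{cores}. Contracting the cores divides the reliability, asymptotically, by a product of one factor per core vertex, and each factor depends only on the degree of that vertex (Theorem~\ref{thm:red}). The design problem then has two parts. One concerns degrees and is a matching problem when the probabilities are equal. The other is a convex problem on a graph with $o(n)$ vertices, where rounding is cheap.

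Section~\ref{sec:red} proves the reduction. Section~\ref{sec:opt} presents the convex model, its rounding and the hardness result. Section~\ref{sec:concl} lists open questions.

\section{Definitions and asymptotically reliability-preserving reductions}\label{sec:red}

\subsection{Weights and contractions}
Put $w_e=-\ln q_e$, so that $w_e\in[w_0,W]$ with $w_0=-\ln q_+$, $W=-\ln q_-$ and $\Delta=W/w_0$. Given weights $y\ge0$, declare each edge \emph{open} independently with probability $1-e^{-y_e}$. Let $R(y)$ be the probability that the open edges connect the graph, and let
\[ L(y)=-\ln R(y),\qquad d_v(y)=y(\delta(v)),\qquad \eta_v(y)=e^{-d_v(y)}. \]
Here $\delta(S)$ is the set of edges leaving $S$. We write $y(S,S')$ for the weight between $S$ and $S'$. A fractional design $x\in[0,1]^E$ has weights $wx=(w_ex_e)_e$, and we abbreviate $L(w\one_F)$ to $L(F)$. For a family $\K$ of disjoint vertex sets, $V(\K)$ is their union, and $R_\K$ and $L_\K$ refer to the multigraph obtained by contracting each set to one vertex.

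Part (a) of the next lemma follows from a theorem of Br\"and\'en and Huh. Parts (b) and (c) use classical arguments of the kind found in Lomonosov and Polesskii \cite{LP}, and we claim no novelty for them.

\begin{lemma}\label{lem:basic}
The following hold in every connected multigraph.
\begin{enumerate}
\item[(a)] $L$ is convex on the positive orthant.
\item[(b)] If $y'(\delta(S))\ge y(\delta(S))$ for every $S$, then $L(y')\le L(y)$.
\item[(c)] For any choice of $v_K\in K$, we have $L(y)\ge L_\K(y)+\sum_{K\in\K}\sum_{v\in K\setminus\{v_K\}}\eta_v(y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For every matroid and $0<Q\le1$, the polynomial $\sum_AQ^{-\operatorname{rk}A}\prod_{e\in A}t_e$ is log-concave on the positive orthant \cite[Theorem 1 and the remark after it]{BH}. Normalizing and letting $Q\to0$ shows that the generating polynomial $Z(t)$ of connected spanning subgraphs is log-concave. Replace each edge by $N$ parallel copies with $t=y_e/N$, and let $N\to\infty$. The limit $Z((e^{y_e}-1)_e)=e^{y(E)}R(y)$ is log-concave in $y$, hence so is $R$.

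(b) The derivative $\partial R/\partial y_e$ is the probability that there are exactly two open components and $e$ joins them. So the derivative of $R$ along the segment from $y$ to $y'$ is a nonnegative combination of the numbers $y'(\delta(S))-y(\delta(S))$.

(c) Condition on the edges not incident with $v$. Let $t_0,\dots,t_j$ be the weights from $v$ to the open components of the remaining graph, where $t_0$ belongs to the component of $v_K$. The conditional reliability is $\prod_{i\ge0}(1-e^{-t_i})$. Merging $v$ into $v_K$ removes the factor $1-e^{-t_0}\le1-\eta_v\le e^{-\eta_v}$. Now merge the vertices one at a time. The degree of a vertex does not change before its turn.
\end{proof}

Choose $v_K$ to minimize $\eta_v$ on $K$. If every set of $\K$ has at least $h$ vertices, we obtain the first of the inequalities
\begin{equation}\label{eq:lower}
L(y)\ge L_\K(y)+\Bigl(1-\frac1h\Bigr)\sum_{v\in V(\K)}\eta_v(y),\qquad \sum_{v\in V}\eta_v(y)\le2L(y).
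\end{equation}
The second is the case $\K=\{V\}$.

\subsubsection*{Conventions}
Fix $0<\eps<1/10$, let $F^*$ be optimal, and put $\ell=L(F^*)$. For $\Gamma\ge1$, the inequality $L(F)\le\Gamma\ell$ implies $U(F)\le\Gamma U^*$, so we work with $L$. If $U^*\ge1/(1+\eps)$, any spanning tree is a good enough answer. We may therefore assume $q_-^n\le\ell\le\ln(1+1/\eps)$. By trying $O(n)$ powers of two, we may assume that a number $u\in[\ell,2\ell]$ is known. Define
\[ \lambda=\ln(n/u),\qquad s=3200. \]
Then $u=O(1)$, $n=O(e^\lambda)$ and $\lambda\to\infty$ with $n$.

Asymptotic notation refers to $n\to\infty$ and is uniform over instances. Its constants may depend on $q_\pm$ and $\eps$, whereas $C,C_1,C_2,\dots$ are absolute constants, all at least $1$. We assume $n$ large, since bounded instances can be solved by enumeration. Input probabilities are rational. We describe the algorithms in real arithmetic and omit the routine truncation to polynomially many bits.

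\subsection{Clusters and cores}
Let $y\in[0,W]^E$. A nonempty set $A\subseteq V$ is a \emph{cluster} of $y$ if
\begin{enumerate}
\item[(C1)] $y(v,A)\ge\lambda/20$ for every $v\in A$;
\item[(C2)] $y(S,A\setminus S)\ge80\lambda$ whenever $S\subset A$ and $|S|,|A\setminus S|>s$;
\item[(C3)] every edge inside $A$ has $y_e=0$ or $y_e\ge\lambda^{-2}$.
\end{enumerate}
Call $A$ \emph{strong} if (C1) and (C2) hold with their right-hand sides doubled, whether or not (C3) holds. Because $G$ is simple, a strong set has at least $\lambda/(10W)$ vertices. The following construction adapts the trimming and shaving of Kawarabayashi and Thorup \cite{KT}.

\begin{lemma}\label{lem:decomp}
Let $t_0$ be the number of vertices with $d_v(y)<\lambda/2$. In polynomial time one can find disjoint strong sets that cover all but $O(n/\lambda+t_0)$ vertices, such that the edges inside none of them weigh at most $C(Wn+\lambda t_0)$.
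\end{lemma}
\begin{proof}
Start with the single part $V$. Discard any vertex that has weight less than $\lambda/10$ to its own part. When there is none, split a part along a cut of weight less than $160\lambda$ with more than $s$ vertices on each side. Such a cut can be found by minimum-cut computations between all pairs of disjoint $(s+1)$-sets. Repeat until neither step applies.

At the time of a split, a side with $j$ vertices, $s<j\le\lambda/(20W)$, would give a cut of weight at least $j(\lambda/10-jW)>160\lambda$. So both sides have more than $\lambda/(20W)$ vertices. The sides that are never split again are disjoint, so there are at most $20Wn/\lambda$ splits. If $t$ vertices are discarded, the edges inside no final part weigh at most $3200Wn+t\lambda/10$. They include all edges at discarded vertices, whence $(t-t_0)\lambda/2\le2(3200Wn+t\lambda/10)$. Both bounds follow.
\end{proof}

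The \emph{core} of a set $A$ found in this way consists of the $v\in A$ with $y(v,V\setminus A)\le d_v(y)/10$. Let $\K(y)$ be the family of cores with at least $\lambda^{1/3}$ vertices. An edge is \emph{inner} if it lies inside a member of $\K(y)$, and \emph{outer} otherwise.

Suppose that $\sum_v\eta_v(y)=O(u)$. Then $t_0=O(ne^{-\lambda/2})$. The covered vertices outside the cores have total degree at most $20C(Wn+\lambda t_0)$, so there are $O(n/\lambda)$ of them. The small cores contain $O(n\lambda^{-2/3})$ vertices and $o(n)$ edges. Since $y(E)\ge(n-t_0)\lambda/4$, we get
\begin{equation}\label{eq:masses}
y(\text{outer})\le C_1Wn,\qquad y(\text{inner})\ge n\lambda/5,\qquad |V\setminus V(\K(y))|=O(n\lambda^{-2/3}).
\end{equation}

A vertex of a cluster $A$ is a \emph{hub} if it has more than $s$ open edges inside $A$. Call $A$ \emph{bad} if one of the following occurs:
\begin{enumerate}
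\item[(B1)] two hubs are not joined by an open path inside $A$;
\item[(B2)] some $v\in A$ has weight more than $y(v,A)/100$ to vertices of $A$ that have at most $s+1$ open edges inside $A$.
\end{enumerate}

\begin{lemma}\label{lem:bad}
A cluster is bad with probability $O(e^{-4\lambda})$.
\end{lemma}
\begin{proof}
Work in the graph on $A$ formed by the edges of positive weight. It is connected by (C1) and (C2). Put $D_v=y(v,A)$ and $D(T)=\sum_{v\in T}D_v$. By (C3), $v$ has at most $\lambda^2D_v$ neighbors. We begin with two counting estimates.

First, for every $v$,
\begin{equation}\label{eq:animals}
\sum_{T\ni v,\ T\text{ connected}}e^{-D(T)/4}\le\lambda^{-3}.
\end{equation}
To see this, restrict the sum to $|T|\le j$ and use induction on $j$. Every component of $T\setminus\{v\}$ contains a neighbor of $v$, so the sum for $j+1$ is at most $e^{-D_v/4}(1+\lambda^{-3})^{\lambda^2D_v}\le e^{-\lambda/100}\le\lambda^{-3}$.

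Second, call $S_0\subseteq A$ \emph{stable} if at every vertex $v$ the weight $c_v$ of incident edges in $\delta(S_0)$ is at most $3D_v/4$. We claim that
\begin{equation}\label{eq:stable}
\sum_{S_0\text{ stable},\ S_0\ne\emptyset,A}e^{-y(\delta(S_0))/4}=O(e^{-6\lambda}).
\end{equation}
We use a random out-contraction, as in \cite{GNT}. Independently, each vertex picks $s$ distinct incident edges in succession, with probabilities proportional to the weights of the edges it has not yet picked. Contract all picked edges. As long as $v$ has avoided a stable cut $\delta(S_0)$, its next pick lies in that cut with probability at most $c_v/(D_v-sW)\le\min\{4/5,30c_v/\lambda\}$. Since $1-t\ge e^{-3t}$ on $[0,4/5]$, the cut survives with probability at least
\[ \exp\bigl(-180s\,y(\delta(S_0))/\lambda\bigr)\ge e^{-y(\delta(S_0))/8}. \]
Thus the sum in \eqref{eq:stable} is at most the expected sum of $e^{-y(\delta(S))/8}$ over the nontrivial sets $S$ that survive. Every contracted vertex contains more than $s$ original vertices, so all surviving cuts weigh at least $80\lambda$. A weighted graph on at most $n$ vertices has at most $n^{2j}$ cuts within a factor $j$ of its minimum \cite{KS}. The expected sum is therefore at most $2\sum_{j\ge1}n^{2j+2}e^{-10j\lambda}=O(e^{-6\lambda})$.

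Suppose that (B1) occurs. Remove the open component of one hub, and let $S$ be the component of the remaining graph that contains the other hub. Both $S$ and $A\setminus S$ are connected and have more than $s$ vertices, and $\delta(S)$ is closed. It suffices to sum $e^{-y(\delta(S))}$ over all sets with the first two properties.

Starting from such an $S$, repeatedly move to the other side a vertex that violates stability. Moving $v$ lowers the weight of the cut by more than $D_v/2$. We reach a stable $S_0$, and $T=S\triangle S_0$ satisfies
\[ y(\delta(S))\ge y(\delta(S_0))+D(T)/2. \]
Suppose some component $T'$ of $T$ contains no endpoint of $\delta(S_0)$. Then $S$ places $T'$ on one side and all its neighbors on the other, so $T'$ equals $S$ or $A\setminus S$. By \eqref{eq:animals} and $D(T')\ge s\lambda/20$, these sets $S$ contribute at most $2ne^{-s\lambda/80}=O(e^{-39\lambda})$. Otherwise $S_0\ne\emptyset,A$, and every component of $T$ contains one of the at most $2\lambda^2y(\delta(S_0))$ endpoints of $\delta(S_0)$. By \eqref{eq:animals} and \eqref{eq:stable}, these sets contribute at most
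\[ \sum_{S_0}e^{-y(\delta(S_0))}(1+\lambda^{-3})^{2\lambda^2y(\delta(S_0))}=O(e^{-6\lambda}). \]

If (B2) occurs at $v$, there is a set $Q$ of $j=\lceil D_v/(100W)\rceil$ neighbors of $v$, each with at most $s+1$ open edges. The edges touching $Q$ weigh at least $D(Q)/2$. Summing over the possible open edges bounds the probability for a fixed $Q$ by
\[ \prod_{v'\in Q}(\lambda^2D_{v'}+1)^{s+1}e^{(s+1)W-D_{v'}/2}\le e^{-j\lambda/50}. \]
There are at most $(100eW\lambda^2)^j$ choices of $Q$, and $j=\Omega(\lambda)$. Hence (B2) has probability at most $ne^{-\Omega(\lambda^2)}$.
\end{proof}

\subsection{The reduction}
We now show that \eqref{eq:lower} is asymptotically an equality for cores. The proof does not need the failure of the contracted graph to be dominated by small cuts.

\begin{theorem}\label{thm:red}
Let $y\in[0,W]^E$, and let $A_1,A_2,\dots$ be disjoint clusters of $y$. Let $\K$ consist of nonempty sets $K_i\subseteq A_i$ such that $y(v,V\setminus A_i)\le d_v(y)/8$ for all $v\in K_i$. Put $H=\sum_{v\in V(\K)}\eta_v(y)$. If $L_\K(y)+H=O(u)$, then
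\[ L(y)\le L_\K(y)+H+o(u). \]
\end{theorem}
\begin{proof}
Let $b$ be the probability that some $A_i$ is bad. By Lemma~\ref{lem:bad}, $nb=O(n^2e^{-4\lambda})=o(u)$.

Add to the open graph a new vertex $c_i$ for every $i$, joined to all hubs of $A_i$. In addition, join each $v\in K_i$ to $c_i$ by a \emph{link}, independently with probability $\theta$. Connectivity of this graph is an increasing event in the edges and links. Let $f(\theta)$ be its probability. Then
\begin{equation}\label{eq:ends}
R(y)\ge f(0)-b,\qquad f(1)\ge R_\K(y).
\end{equation}
Moreover $f'(\theta)=\sum_vP_v$, where $P_v$ is the probability that the link of $v$ is pivotal.

Let $\pi_e$ be the probability that $e$ is closed and pivotal. For $y_e>0$, the inner product of the connectivity indicator with the standardized state of $e$ is $(e^{y_e}-1)^{1/2}\pi_e$. These states are orthonormal and have mean zero, so Bessel's inequality gives
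\begin{equation}\label{eq:bessel}
\sum_ey_e\pi_e^2\le f(\theta)(1-f(\theta))\le1-f(0).
\end{equation}

Fix $v\in K_i$ and condition on everything except the edges and the link at $v$. Form the augmented graph as if these were all absent, and delete $v$. Let its components be $B_0\ni c_i,B_1,\dots,B_j$, and put $t_h=y(v,B_h)$. Opening edges at $v$ can create new hubs, but only $v$ and its open neighbors in $A_i$. The only effect of these new hubs is to connect $v$ to $c_i$. Hence the link can be pivotal only if $v$ has an open edge to each of $B_1,\dots,B_j$ and none to $B_0$. This has conditional probability
\[ p=e^{-t_0}\prod_{h\ge1}(1-e^{-t_h}). \]
We distinguish three cases.
\begin{itemize}
\item If $j=0$, then $p=\eta_v$, and the conditional probability of connectivity is at least $1-\eta_v$. This case contributes at most $f(\theta)\eta_v/(1-\eta_v)$ to $P_v$.
\item If $t_0<0.99\,y(v,A_i)$, then (B2) occurs whatever the states of the edges at $v$. This case contributes at most $b$.
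\item Otherwise $j\ge1$, $t_0\ge5d_v/6$ and $t_1\le d_v/6$. Suppose that $v$ has no open edge to $B_1$ but has one to every other $B_h$. Then all edges from $v$ to $B_1$ are closed and pivotal. So the conditional value of $\sum_{e\ni v}y_e\pi_e$ is at least
\[ t_1e^{-t_1}(1-e^{-t_0})\prod_{h\ge2}(1-e^{-t_h})\ge\tfrac12e^{t_0-t_1}p\ge\tfrac12e^{2d_v/3}p. \]
\end{itemize}
Summing over $v\in V(\K)$, and using $d_v\ge\lambda/20$, we obtain
\[ f'(\theta)\le(1+o(1))Hf(\theta)+nb+2\sum_{v\in V(\K)}e^{-2d_v/3}\sum_{e\ni v}y_e\pi_e. \]
Put $g=1-f(0)$. By Cauchy--Schwarz and \eqref{eq:bessel}, the double sum is at most $(\sum_{v\in V(\K)}d_ve^{-4d_v/3})^{1/2}(2g)^{1/2}=o(\sqrt{ug})$. Integrating over $[0,1]$ and using \eqref{eq:ends} gives
\[ 1-g\ge e^{-L_\K(y)-H}-o(u)-o(\sqrt{ug}). \]
It follows first that $g=O(u)$, and then that $R(y)\ge e^{-L_\K(y)-H}-o(u)$. The exponential is bounded away from zero, so taking logarithms completes the proof.
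\end{proof}

\section{Optimizing the reliability of a simple graph}\label{sec:opt}

\subsection{A convex optimization model}
By Lemma~\ref{lem:basic}(a), minimizing $L(wx)$ under the budget is a convex relaxation. It can underestimate the degree terms by a constant factor, because true degrees are integers. When all $q_e$ equal $q$, we strengthen it by using the convex hull of these terms. Let $P$ be the set of pairs $(x,z)\in[0,1]^E\times\mathbb R^V$ for which some random $F\subseteq E$ satisfies
\[ \PP[e\in F]=x_e\quad(e\in E),\qquad \E\,q^{\deg_F(v)}\le z_v\quad(v\in V). \]
By Jensen's inequality, $\eta_v(wx)\le z_v$ on $P$.

We use the following theorem of Edmonds and Johnson \cite{EJ}; see also \cite[Chapter 36]{Schrijver}. Let $M$ be a $\{0,\pm1\}$-matrix with at most two nonzero entries per column. For a set $S$ of rows, let $\partial S$ be the set of columns with exactly one nonzero entry in $S$. The convex hull of the binary solutions of $M\xi=0$ is given by $M\xi=0$, $0\le\xi\le1$ and
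\begin{equation}\label{eq:blossom}
\sum_{j\in\partial S\setminus I}\xi_j+\sum_{j\in I}(1-\xi_j)\ge1\qquad(I\subseteq\partial S,\ |I|\text{ odd}).
\end{equation}
Linear functions can be optimized over this polytope in polynomial time. By \cite{GLS}, one can then also separate over it and write its points as convex combinations of vertices.

Apply this to the system
\begin{equation}\label{eq:system}
X(\delta(v))=\sum_{j=1}^{\deg_G(v)}Y_{vj}\qquad(v\in V),
\end{equation}
and put $\varphi_v(Y)=1-\sum_j(q^{j-1}-q^j)Y_{vj}$. For binary $Y$ we have $\varphi_v(Y)\ge q^{\sum_jY_{vj}}$, with equality when the ones come first. Thus $(x,z)\in P$ exactly when some $(x,Y)$ in the integer hull of \eqref{eq:system} has $\varphi(Y)\le z$. In particular, $P$ has polynomial-time separation.

Call $(x,z)$ \emph{good} if $x(E)\le k+1$, $\eta_v(wx)\le z_v$ for all $v$, $z(V)=O(u)$, and
\begin{equation}\label{eq:good}
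\Psi_\K(x,z):=L_\K(wx)+z(V(\K))\le(1+2\eps)\ell\qquad\text{for }\K=\K(wx).
\end{equation}

\begin{lemma}\label{lem:opt}
The following can be done in randomized polynomial time, with error probability $o(1)$.
\begin{enumerate}
\item[(a)] For a connected spanning subgraph of $G$, a family $\K$ and a fixed $\eps'>0$, minimize $L_\K(wx)$ within a factor $1+\eps'$ over an explicitly given polytope on which $1/m\le x_e\le1$.
\item[(b)] Find a good pair.
\item[(c)] If the $q_e$ are equal, find a list that contains a good pair belonging to $P$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The case of a single contracted vertex is trivial. The schemes of \cite{Karger} and \cite{GJ} estimate $1-R$ and $R$ for non-identical probabilities. They run in polynomial time here because every edge is open with probability $\Omega(1/m)$. Together they estimate $L_\K$ with any inverse-polynomial relative error.

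Let $L_{\K,e}$ be the value after also contracting $e$. Then $-\partial L_\K/\partial y_e=e^{L_\K-L_{\K,e}}-1$, which lies between $0$ and $\min\{e^{L_\K}-1,1/y_e\}$. Hence the normalized gradient $g=\nabla\Psi/\Psi$ of $\Psi(x)=L_\K(wx)$ has polynomially bounded norm, and it can be estimated with any inverse-polynomial additive error.

Let $\xi$ be the current point and $\xi^*$ a minimizer. If $\Psi(\xi)\ge(1+\eps')\Psi(\xi^*)$, where $\eps'\le1$, convexity gives $g\cdot(\xi-\xi^*)\ge\eps'/2$. Take an estimate $\hat g$ accurate enough that $\hat g\cdot(\xi-\xi^*)\ge\eps'/4$, and let $B$ be a polynomial bound on its norm. Replace $\xi$ by the projection of $\xi-\eps'\hat g/(4B^2)$ onto the polytope, computed by the ellipsoid method. This lowers $\|\xi-\xi^*\|^2$ by at least $(\eps'/(4B))^2$. So one of polynomially many iterates is within a factor $1+\eps'$. Select the best iterate by estimation and rescale $\eps'$.

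(b) The point $x^*=(1-1/m)\one_{F^*}+\one_E/m$ has $x^*(E)\le k+1$ and $L(wx^*)\le\ell$. By (a) we find $x$ with $x(E)\le k+1$ and $L(wx)\le(1+\eps)\ell$. Put $z_v=\eta_v(wx)$ and apply \eqref{eq:lower}.

(c) Run the same iteration, in the coordinates $\xi=(x,z/u)$, on
\[ \{(x,z)\in P:\ x_e\ge1/m\ (e\in E),\ x(E)\le k+1,\ z(V)\le2u\}. \]
At each step use the convex function $\Psi_\K$, where $\K=\K(wx)$ is computed at the current point. With $z_v^*=q^{\deg_{F^*}(v)}$, the point $(x^*,z^*)$ is feasible. By \eqref{eq:lower}, it satisfies $\Psi_\K(x^*,z^*)\le(1+o(1))\ell$ for \emph{every} family $\K$ that can occur. While \eqref{eq:good} fails, we thus have $\Psi_\K(x,z)\ge(1+\eps)\Psi_\K(x^*,z^*)$, and the new coordinates of the normalized gradient are at most $u/\ell\le2$. Each such step approaches the same point $(x^*,z^*)$, as in (a). Hence the list of iterates contains a good pair.
\end{proof}

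\subsection{Leaving few fractional edges}
We use the matrix partial coloring theorem of Reis and Rothvoss \cite{RR}, in the form of Lau, Wang and Zhou \cite[Theorem 1.1]{LWZ}. Let $M_1,\dots,M_N$ be positive semidefinite $n\times n$ matrices with $\sum_iM_i\preceq I$, and let $\mathcal H\subseteq\mathbb R^N$ be a subspace of dimension at least $4N/5$. Then one can find in polynomial time a vector $\xi\in[-1,1]^N\cap\mathcal H$ with $\|\sum_i\xi_iM_i\|\le16\sqrt{n/N}$ and with an absolute constant fraction of its coordinates equal to $\pm1$.

Iterating this theorem to sparsify a graph while preserving degrees is standard \cite{LWZ}. The additional property (c) below will control parity. Put $\mu(t)=\min\{t,1-t\}$.

\begin{lemma}\label{lem:sparse}
Let $x\in[0,1]^E$, let $E$ be partitioned into three classes, and fix $0<\alpha\le1/20$ and an integer $T\ge1$. In polynomial time one can find $x'\in[0,1]^E$, equal to $x$ on its integral coordinates, with the following properties.
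\begin{enumerate}
\item[(a)] At most $C_2(T+\alpha^{-2})n$ coordinates of $x'$ are fractional, $x'(E)=x(E)$, and $wx'$ and $wx$ have the same degrees in each class.
\item[(b)] If $Q$ is the set of $x$-fractional edges of one class in one cut, then $(wx')(Q)\ge(1-\alpha)(wx)(Q)$.
\item[(c)] Let $0<\beta<1/4$, and suppose fewer than $T$ edges at $v$ have $\mu(x'_e)\ge\beta$. Then $\sum_{e\ni v}w_e\mu(x'_e)=\sum_{e\ni v}w_e\mu(x_e)$. Also, for every changed edge $e$ at $v$, the numbers $x_e$ and $x'_e$ are within $2\beta$ of the same integer.
\end{enumerate}
\end{lemma}
\begin{proof}
Repeat the following while the current vector has $f>C_2(T+\alpha^{-2})n$ fractional coordinates. Write $\mu_e$ for the current value of $\mu(x_e)$. At each vertex protect $T$ incident edges of largest $\mu_e$, or all of them if there are fewer. Group the unprotected fractional edges by class and by whether $x_e\le1/2$. The largest group $E'$ has at least $f/12\ge5(n+1)$ edges.

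Let $b_e$ be the signed incidence vector of $e$, and let $M=\sum_{e\in E'}w_e\mu_eb_eb_e^\top$. Apply the theorem to the matrices $w_e\mu_eM^{\dagger/2}b_eb_e^\top M^{\dagger/2}$, $e\in E'$. The subspace is defined by $\sum_e\mu_e\xi_e=0$ and by $\sum_{e\ni v}w_e\mu_e\xi_e=0$ for all $v$. Add $\mu_e\xi_e$ to $x_e$. After replacing $\xi$ by $-\xi$ if necessary, a constant fraction of the fractional coordinates become integral.

Evaluating the matrix inequality at indicator vectors shows that each weight in (b) changes by a fraction at most $16\sqrt{12n/f}$. Since $f$ decreases geometrically, these fractions sum to at most $\alpha$ if $C_2$ is large enough. This proves (a) and (b).

The $T$-th largest value of $\mu_e$ at $v$ never decreases. Under the hypothesis of (c), an edge at $v$ therefore has $\mu_e<\beta$ before each of its changes and $\mu_e<2\beta$ after it, and it stays on its side of $1/2$. Its value $\mu_e$ changes by $\pm\mu_e\xi_e$, with the same sign throughout $E'$. The degree equation now gives (c).
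\end{proof}

Given a good pair $(x,z)$ with $\K=\K(wx)$, and constants $\alpha$, $T$ and $\tau\ge0$, put $\rho=5W\tau/\lambda$. We construct a design $\bar x$ in three steps.
\begin{enumerate}
\item Let $x^1_e=(1-\rho)x_e$ on inner edges, and $x^1_e=\min\{1,(1+2\alpha)x_e\}$ on outer edges.
\item Apply Lemma~\ref{lem:sparse} to $x^1$, obtaining $x^2$. The classes are the inner edges, the outer edges inside one of the strong sets found for $wx$, and the remaining edges.
\item Obtain $\bar x$ by replacing $x^2_e$ with $\max\{x^2_e,1/\lambda\}$ on every fractional edge inside one of these strong sets.
\end{enumerate}
We will use the following consequence of Jensen's inequality and $n=ue^\lambda$. For $V'\subseteq V$ and $0\le\rho'=O(1/\lambda)$,
\begin{equation}\label{eq:holder}
\sum_{v\in V'}z_v^{1-\rho'}\le e^{\rho'\lambda}u^{\rho'}z(V')^{1-\rho'}\le e^{\rho'\lambda}\bigl(z(V')+\rho'u\bigr)=e^{\rho'\lambda}z(V')+o(u).
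\end{equation}

\begin{lemma}\label{lem:stage}
The design $\bar x$ has at most $C_2(T+\alpha^{-2})n$ fractional coordinates. It satisfies $\eta_v(w\bar x)\le z_v^{1-\rho}$ for all $v$, and
\begin{align}
\bar x(E)&\le k-\tau n+2\alpha C_1\Delta n+o(n),\label{eq:size}\\
L(w\bar x)&\le L_\K(wx)+\sum_{v\in V(\K)}\eta_v(w\bar x)+o(u).\label{eq:stage}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{eq:masses}, step (1) removes mass at least $\tau n$ and adds at most $2\alpha C_1\Delta n$. Step (3) adds $O(n/\lambda)$ and creates no fractional coordinate. Every weighted degree keeps a fraction $1-\rho$ of its value. This proves all claims except \eqref{eq:stage}.

A cut of the contracted graph contains only outer edges. Those with $x^1_e=1$ lose no weight. The total weight of the others is multiplied by at least $(1+2\alpha)(1-\alpha)\ge1$. So $L_\K(w\bar x)\le L_\K(wx)$ by Lemma~\ref{lem:basic}(b).

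Inside each strong set, degrees and cuts keep a fraction $(1-\rho)(1-\alpha)\ge1/2$ of their weights, and step (3) ensures (C3). These sets are thus clusters of $w\bar x$. At a core vertex, the ratio of the weight leaving the strong set to the weight inside it was at most $1/9$. It is now at most $1.1/(9(1-\rho))\le1/7$. Finally, $\sum_v\eta_v(w\bar x)=O(u)$ by \eqref{eq:holder}. Theorem~\ref{thm:red} gives \eqref{eq:stage}.
\end{proof}

Rounding up now suffices for non-identical probabilities.

\begin{theorem}\label{thm:const}
There is an absolute constant $C$ with the following property. Fix $0<q_-\le q_+<1$ and $\eps>0$, and put $\Delta=\ln q_-/\ln q_+$. For simple graphs with all $q_e\in[q_-,q_+]$, randomized polynomial-time algorithms find, with probability at least $2/3$,
\begin{enumerate}
\item[(a)] a set $F$ with $|F|\le k$ and $U(F)\le(1+\eps)q_-^{-C\Delta}U^*$;
\item[(b)] a set $F$ with $|F|\le k+C\Delta n$ and $U(F)\le(1+\eps)U^*$.
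\end{enumerate}
\end{theorem}
\begin{proof}
Take a good pair from Lemma~\ref{lem:opt}(b), construct $\bar x$ with $\alpha=1/20$ and $T=1$, and let $F$ be its support. Lemma~\ref{lem:stage}, \eqref{eq:good} and \eqref{eq:holder} give
\[ |F|\le k-\tau n+C_3\Delta n,\qquad L(F)\le L(w\bar x)\le(1+3\eps)e^{5W\tau}\ell. \]
Choose $\tau=C_3\Delta$ for (a) and $\tau=0$ for (b).

Run this for every guess of $u$, stopping each run at its polynomial time bound. Keep the outputs of admissible size, together with a spanning tree. Estimate their unreliabilities by \cite{Karger} and return the best. Rescaling $\eps$ gives the stated bounds.
\end{proof}

\subsection{Further improvements for identical probabilities}
In this subsection $q_e=q$ and $w=-\ln q$. We need to round with only $O(\eps n)$ additional edges. A design with $O(n)$ fractional edges could contain $\Omega(n)$ disjoint half-integral triangles, and each of them would force an error in a degree. The next lemma shows that our sparsification does not create this obstruction.

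\begin{lemma}\label{lem:parity}
For every $0<\gamma<1/2$ there is a $T$ with the following property. Let $(x,z)\in P$, let $x'$ be obtained from $x$ by Lemma~\ref{lem:sparse} with this $T$, and let $x'\le\bar x\le\one_E$. Then one can sample in polynomial time sets $X\subseteq F\subseteq E$ such that
\[ \PP[e\in X]=\bar x_e,\qquad\E\,q^{\deg_F(v)}\le z_v,\qquad|F\setminus X|\le n,\qquad\E|F\setminus X|\le\gamma n. \]
\end{lemma}
\begin{proof}
We may assume $\bar x=x'$, since further edges can be added independently to both sets. Put $\beta=\gamma^3/3$ and $T=\lceil1/\beta+1/\gamma\rceil$. Find $(x,Y)$ in the integer hull of \eqref{eq:system} with $\varphi(Y)\le z$. Add $Z_v^+-Z_v^-$ to the left side of the equation for $v$, where $Z_v^\pm$ are new binary variables. We claim that $(x',Y)$, with all new variables equal to $\gamma$, belongs to the integer hull of the enlarged system.

The equations hold because degrees are preserved. Consider \eqref{eq:blossom} for $S\subseteq V$. If $|S|>1/\gamma$, the new variables alone contribute more than $1$. So let $|S|\le1/\gamma$. If a vertex of $S$ has $T$ edges with $\mu(x'_e)\ge\beta$, then at least $1/\beta$ of them leave $S$, because $G$ is simple, and the inequality holds. If $I$ contains $Z_v^+$ or $Z_v^-$, these two variables contribute at least $1$.

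In the remaining case, Lemma~\ref{lem:sparse}(c) applies at every vertex of $S$, and $(S,I)$ also defines an inequality satisfied by $(x,Y)$. Each changed edge leaving $S$ contributes a term of the form $\mu$ or $1-\mu$, and the form is the same before and after the change. Two terms of the second form already give $2(1-2\beta)\ge1$, so suppose there is at most one. The sum of $\mu$ at each vertex of $S$ is preserved, and $S$ spans at most $|S|^2/2$ edges. Hence the sum of $\mu$ over $\delta(S)$ falls by at most $2\beta|S|^2$. The old terms of the inequality thus fall by at most $2\beta|S|^2+4\beta\le2\gamma$. The new variables contribute at least $2\gamma$, which proves the claim.

Sample a binary solution with this mean, and let $X$ be its edge set. Whenever $\deg_X(v)$ is smaller than the sampled $\sum_jY_{vj}$, the difference is $1$ and $Z_v^+=1$. Since $\sum_jY_{vj}\le\deg_G(v)$, we can add an edge at each such $v$. The resulting set $F$ has $q^{\deg_F(v)}\le\varphi_v(Y)$ for the sampled $Y$. Taking expectations proves the lemma.
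\end{proof}

We combine samples by exchanging short alternating trails. This idea comes from the swap rounding of Chekuri, Vondr\'ak and Zenklusen \cite{CVZ}.

\begin{lemma}\label{lem:merge}
Fix $r$ and $\nu>0$. Let $J\subseteq F_1,\dots,F_r\subseteq\hat F$, with $|\hat F\setminus J|=O(n)$. One can sample in polynomial time a set $M$ with $J\subseteq M\subseteq\hat F$ and $\E\,q^{\deg_M(v)}\le\frac1r\sum_iq^{\deg_{F_i}(v)}$ for all $v$, such that every fixed $Q\subseteq E$ satisfies
\[ \PP\Bigl[\bigl||M\cap Q|-\tfrac1r\textstyle\sum_i|F_i\cap Q|\bigr|>\nu n\Bigr]\le e^{-\Omega(n)}. \]
\end{lemma}
\begin{proof}
We first merge two sets $F$ and $F'$ in proportions $a$ and $1-a$. At each vertex, pair as many edges of $F\setminus F'$ as possible with edges of $F'\setminus F$. The pairs link the edges of $F\triangle F'$ into open and closed trails. By breaking at most $2|F\triangle F'|/t$ pairs, cut these into pieces of at most $t$ edges. Keep $F\cap F'$. Independently for each piece, keep its $F$-edges with probability $a$ and its $F'$-edges otherwise.

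Let $d$ and $d'$ be the degrees of $v$ in $F$ and $F'$. Let $g_v$ be $\min\{d,d'\}$ plus the number of kept edges at $v$ that were originally unpaired there. Then $g_v$ lies between $d$ and $d'$ and has mean $ad+(1-a)d'$. By convexity, $\E q^{g_v}\le aq^d+(1-a)q^{d'}$. An unbroken pair contributes exactly one kept edge, so the degree of $v$ falls short of $g_v$ by at most the number of pairs broken at $v$. Add edges of $F\cup F'$ to remove all shortfalls.

Choose the constant $t$ so that at most $\nu n/(2r)$ edges are added. By Hoeffding's inequality, the merged set meets $Q$ in $a|F\cap Q|+(1-a)|F'\cap Q|\pm\nu n/r$ edges with probability $1-e^{-\Omega(n)}$. Start from $F_1$ and, for $i=2,\dots,r$, merge $F_i$ with the current set in proportions $1/i$ and $1-1/i$. The errors add up to at most $\nu n$.
\end{proof}

\begin{theorem}\label{thm:ptas}
Fix a rational $q\in(0,1)$ and $\eps>0$. There is a randomized polynomial-time algorithm that, given a connected simple graph whose edges fail independently with probability $q$ and a budget $k\ge n-1$, returns a set $F$ of at most $k$ edges such that $U(F)\le(1+\eps)U^*$ with probability at least $2/3$.
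\end{theorem}
\begin{proof}
We obtain the ratio $1+O_q(\eps)$, where the constant in $O_q$ depends only on $q$. Rescaling $\eps$ then proves the theorem.

\emph{Step 1: an almost integral design.}
Take a good pair $(x,z)\in P$ from the list of Lemma~\ref{lem:opt}(c), and let $\K=\K(wx)$. Construct $x^1$, $x^2$ and $\bar x$ with $\tau=6\eps$, $\alpha=\eps/(2C_1)$, and the $T$ that Lemma~\ref{lem:parity} gives for $\gamma=\eps^2/10$. By \eqref{eq:size}, $\bar x(E)\le k-4\eps n$. Let $J=\{e:\bar x_e=1\}$, and let $E_f$ be the set of fractional edges. Then $|E_f|\le\kappa n$ for a constant $\kappa\ge1$.

Define $\rho'$ by $q^{1-\rho'}=q+\rho(1-q)$, so that $\rho\le\rho'\le\rho/(qw)$, and put $\bar z_v=z_v^{1-\rho'}$. Take a random set witnessing $(x,z)\in P$. Delete each inner edge independently with probability $\rho$, and add outer edges to reach the marginals $x^1$. Jensen's inequality then shows that $(x^1,\bar z)\in P$. Write $\eta_v=\eta_v(w\bar x)$ and note that $\eta_v\le\bar z_v$, since degrees in $\bar x$ are at least those in $x^1$. From \eqref{eq:good}, \eqref{eq:holder} and \eqref{eq:stage} we get $\bar z(V)=O(u)$, $\bar z(V(\K))\le(1+O_q(\eps))\ell$ and
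\begin{equation}\label{eq:target}
L(w\bar x)+\sum_{v\in V(\K)}(\bar z_v-\eta_v)\le(1+O_q(\eps))\ell.
\end{equation}
Let $V^\circ=\{v\in V(\K):\bar z_v\le\lambda^{1/3}u/n\}$. By \eqref{eq:masses} and $\bar z(V)=O(u)$, we have $|V\setminus V^\circ|=o(n)$.

\emph{Step 2: sampling and new cores.}
Put $\sigma=q\eps/(2\kappa)$, $\nu=\sigma q\eps/4$ and $r=\lceil(10\kappa/(\nu\eps))^2\rceil$. Draw independent pairs $X_i\subseteq F_i$, $i\le r$, from Lemma~\ref{lem:parity} applied to $(x^1,\bar z)$ and $\bar x$. The expected value of $\|\frac1r\sum_i\one_{X_i}-\bar x\|_1$ is at most $\kappa n/\sqrt r$. By Markov's inequality, with probability at least $1-\eps/5$,
\begin{equation}\label{eq:samples}
\Bigl\|\frac1r\sum_i\one_{X_i}-\bar x\Bigr\|_1\le\nu n,\qquad\frac1r\sum_i|F_i\setminus X_i|\le\eps n.
\end{equation}
Let $\hat F=E_f\cup\bigcup_iF_i$, so that $|\hat F\setminus J|\le(\kappa+r)n$.

All but $O(ne^{-\lambda/4})$ vertices have $d_v(w\bar x)\ge3\lambda/4$. As $|E_f|=O(n)$, all but $O(n/\lambda)$ vertices have $w\deg_J(v)\ge\lambda/2$. Apply Lemma~\ref{lem:decomp} to $w\one_J$. From each resulting set $A$, keep the vertices $v\in V^\circ$ that have at most $\deg_J(v)/8$ edges of $\hat F$ leaving $A$. Let $\K'$ consist of the kept sets that have at least $\lambda^{1/3}$ vertices.

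Only $O(n)$ edges of $\hat F$ lie inside no $A$, so the degree condition excludes $O(n/\lambda)$ vertices. Hence $|V^\circ\setminus V(\K')|=O(n\lambda^{-2/3})$, and
\begin{equation}\label{eq:lost}
\bar z(V^\circ\setminus V(\K'))=o(u).
\end{equation}
The graph contracted by $\K'$ has $o(n)$ vertices. For \emph{every} $F$ with $J\subseteq F\subseteq\hat F$, the sets $A$ are clusters of $w\one_F$, and $\K'$ satisfies the degree condition of Theorem~\ref{thm:red}.

\emph{Step 3: merging.}
For each partition of the vertices of the contracted graph, consider the set of edges of $E_f$ that join distinct blocks. Let $\mathcal Q$ be the family of these sets. Each $Q\in\mathcal Q$ is determined by a spanning forest of $E_f\setminus Q$ in the contracted graph. Such a forest has $o(n)$ edges, so $|\mathcal Q|=e^{o(n)}$.

The family $\mathcal Q$ is fixed once the $F_i$ are drawn. Merge the $F_i$ into $M$ by Lemma~\ref{lem:merge}. We use \eqref{eq:samples}, a union bound over $\mathcal Q\cup\{E\}$, and Markov's inequality for the sum over the deterministic set $V^\circ$. With probability at least $\eps/(1+\eps)-\eps/5-o(1)\ge\eps/2$, they give
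\begin{gather}
|M|\le k-2\eps n,\qquad\sum_{v\in V^\circ}q^{\deg_M(v)}\le(1+\eps)\bar z(V^\circ),\label{eq:M1}\\
|M\cap Q|\ge\bar x(Q)-2\nu n\qquad(Q\in\mathcal Q).\label{eq:M2}
\end{gather}

\emph{Step 4: repairing the contracted graph.}
We first show that a cheap fractional repair exists. This part of the argument is not executed by the algorithm. Let $x^\flat$ equal $1$ on $M$, $\sigma$ on $E_f\setminus M$, and $0$ elsewhere. Start with all contracted vertices in one block. Split a block in two whenever the set $Q'$ of edges of $E_f$ between the halves has $x^\flat(Q')<\bar x(Q')$. When no split is possible, the disjoint union $Q$ of all these sets $Q'$ belongs to $\mathcal Q$. By \eqref{eq:M2},
\[ |M\cap Q|+\sigma|Q\setminus M|=x^\flat(Q)\le\bar x(Q)\le|M\cap Q|+2\nu n. \]
Raise $x^\flat$ to $1$ on $Q$. Its mass outside $M$ is now at most $\sigma\kappa n+2\nu n/\sigma=q\eps n$. It dominates $\bar x$ edge by edge on $J\cup Q$, and cut by cut on the edges of $E_f$ inside each final block. So it dominates $\bar x$ on every cut of the contracted graph, and $L_{\K'}(wx^\flat)\le L_{\K'}(w\bar x)$ by Lemma~\ref{lem:basic}(b).

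The algorithm applies Lemma~\ref{lem:opt}(a) to the vectors in $[1/m,1]^{\hat F}$ that equal $1$ on $M$ and have mass at most $q\eps n+1$ outside $M$. It obtains $\tilde x$ with $L_{\K'}(w\tilde x)\le(1+\eps')L_{\K'}(w\bar x)$. Form $F$ by selecting each $e\in\hat F$ independently with probability $\min\{1,\tilde x_e/q\}$. Then $M\subseteq F\subseteq\hat F$, and $|F|\le k$ with probability $1-o(1)$.

Since $(1-q)/q\ge w$, an edge is selected and survives with probability at least $\min\{1-q,w\tilde x_e\}\ge1-e^{-w\tilde x_e}$. Hence $\E[1-R_{\K'}(w\one_F)]\le1-R_{\K'}(w\tilde x)$. By Markov's inequality, with probability at least $\eps'/2$ the contracted unreliability of $F$ is at most $1+\eps'$ times this bound. Now $L_{\K'}(w\bar x)=O(u)=O(1)$. So if the constant $\eps'$ is small enough, this event implies
\[ L_{\K'}(F)\le L_{\K'}(w\bar x)+\eps\ell. \]

\emph{Step 5: the ratio.}
By the last inequality, \eqref{eq:lower}, \eqref{eq:lost} and \eqref{eq:M1},
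\[ L_{\K'}(F)+\sum_{v\in V(\K')}q^{\deg_F(v)}\le L(w\bar x)-\sum_{v\in V^\circ}\eta_v+(1+\eps)\bar z(V^\circ)+\eps\ell+o(u). \]
The summands in \eqref{eq:target} are nonnegative and $V^\circ\subseteq V(\K)$, so the right side is at most $(1+O_q(\eps))\ell$. Theorem~\ref{thm:red} gives $L(F)\le(1+O_q(\eps))\ell$.

A run thus succeeds with probability bounded below by a constant depending on $q$ and $\eps$. Repeat it a constant number of times for every guess of $u$ and every pair in the list, and select an output as in the proof of Theorem~\ref{thm:const}.
\end{proof}

\begin{remark}
Exact optimization is $\mathcal{NP}$-hard for every fixed $q$. A connected graph with $n$ edges whose cycle has length $j$ has reliability $(1-q)^n+jq(1-q)^{n-1}$. So the optimum for $k=n$ decides Hamiltonicity.
\end{remark}

\subsection{Limits for non-identical probabilities}
With unequal weights, the degree part of the problem is no longer a matching problem. We show that it is hard to approximate.

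\begin{theorem}\label{thm:hard}
There is an absolute constant $c>0$ such that the following holds for every fixed rational $0<q<c$. On simple graphs with all $q_e\in\{q,q^3,q^5\}$, it is $\mathcal{NP}$-hard to find $F$ with $|F|\le k+cn$ and $U(F)\le(c/q)U^*$.
\end{theorem}
\begin{proof}
We use a theorem of Petrank \cite{Petrank} on three-dimensional matching. There is $0<\gamma<1$ such that, given $3t$ elements and $M$ triples with each element in at most three triples, it is $\mathcal{NP}$-hard to distinguish two cases: there are $t$ disjoint triples, or there are at most $(1-\gamma)t$. We may assume that $t$ is large and that every element lies in a triple. Put
\[ c=\gamma/100,\qquad N=3t+M\le6t,\qquad D=\lceil\ln^2N\rceil,\qquad\Lambda=3D+3. \]

Say that an edge has \emph{order} $j$ if it fails with probability $q^j$. Take a clique on $4D$ vertices with edges of order $3$, and add one vertex for each element and each triple. Join each element to $D$ clique vertices, by one edge of order $5$ and $D-1$ edges of order $3$. Join each triple to $D+1$ clique vertices by edges of order $3$, and to its elements by \emph{incidence edges} of order $1$. Let
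\[ k=\binom{4D}2+k_0,\qquad k_0=3tD+M(D+1)+2t. \]
The \emph{load} of a vertex is the total order of its selected edges. For each of the $N$ vertices outside the clique, its \emph{deficit} is $\max\{0,\Lambda-\text{load}\}$. Let $\Phi(F)$ be the sum of the deficits.

Suppose there are $t$ disjoint triples. Select all edges that touch the clique, except that each of these triples exchanges one such edge for its three incidence edges. This uses $k$ edges, and every load outside the clique is $\Lambda$. The clique is disconnected with probability at most $\sum_{j\ge1}(4Dq^{6D})^j\le q^\Lambda$. Any other vertex fails to reach the clique by a path of length at most two with probability at most $q^\Lambda(1+q^{3D-1})^3\le2q^\Lambda$. Hence $U^*\le3Nq^\Lambda$.

Suppose instead that there are at most $(1-\gamma)t$ disjoint triples, and let $|F|\le k+cn$. Adding at most $\Phi(F)$ edges removes all deficits. After this, every element has all its edges to the clique and at least one incidence edge. Every triple has either $D+1$ edges to the clique, or exactly $D$ of them and all three incidence edges. Let $j$ triples be of the second kind. By considering a maximal disjoint subfamily, we see that they cover at most $2j+(1-\gamma)t$ elements. The number of selected edges not inside the clique is therefore at least
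\[ 3tD+M(D+1)+2j+\bigl(3t-2j-(1-\gamma)t\bigr)=k_0+\gamma t. \]
Since $n\le7t$, we conclude that $\Phi(F)\ge\gamma t-cn-\binom{4D}2\ge\gamma t/2$.

Finally, in either case, apply Lemma~\ref{lem:basic}(c) with $\K=\{V\}$ and $v_K$ in the clique. As $q^{-j}\ge j/q$ for integers $j\ge0$, it gives $L(F)\ge q^{\Lambda-1}\Phi(F)$. So $\Phi(F)\ge\gamma t/2$ implies
\[ U(F)\ge1-e^{-\gamma Nq^{\Lambda-1}/12}\ge\gamma Nq^{\Lambda-1}/24>(c/q)\,3Nq^\Lambda. \]
A set $F$ as in the statement thus has $\Phi(F)<\gamma t/2$ in the first case and $\Phi(F)\ge\gamma t/2$ in the second. Computing $\Phi(F)$ distinguishes the two.
\end{proof}

These instances have $\Delta=5$. For this value of $\Delta$ and small $q_-$, the best ratio achievable within the budget is therefore $q_-^{-\Theta(1)}$, and the number of additional edges needed for the ratio $1+\eps$ is $\Theta(n)$, unless $\mathcal{NP}\subseteq\mathcal{BPP}$.

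\section{Conclusions and further extensions}\label{sec:concl}

On simple graphs with fixed failure probabilities, minimizing unreliability under an edge budget has a randomized approximation scheme when the probabilities are identical. When they are not, it has a constant-factor approximation but, in general, no such scheme unless $\mathcal{NP}\subseteq\mathcal{BPP}$. Theorem~\ref{thm:red} explains the difference. After the cores are contracted, their remaining contribution is a sum of degree terms, and the convex hull of these terms is tractable for equal weights.

Several cases remain open. Our proofs use simplicity to make clusters large, so they do not cover unbounded edge multiplicities. They also do not cover probabilities that tend to zero with $n$. We remove mass from inner edges to pay for rounding elsewhere, which relies on unit costs; it is natural to ask whether a constant ratio is possible under a general knapsack constraint. Finally, when $U^*$ is close to one, a ratio on $U$ says nothing about the ratio on the reliability $1-U$.

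On the computational side, the functions $\Psi_\K$ are convex for every $\K$. After one vertex per set is omitted from the sum, Lemma~\ref{lem:basic}(c) makes them valid lower bounds on $L(F)$ for graphs of every size. Their tangent planes could therefore serve as cuts in a branch-and-bound method like that of \cite{BMMR} on graphs that are not series-parallel. We have not tested this.

\begin{thebibliography}{99}

\bibitem{BMMR} J. Barrera, E. Moreno, G. Mu\~noz and P. Romero, \emph{Exact reliability optimization for series-parallel graphs using convex envelopes}, arXiv:2107.13333, 2021.

\bibitem{Boesch} F. T. Boesch, A. Satyanarayana and C. L. Suffel, \emph{A survey of some network reliability analysis and synthesis results}, Networks \textbf{54} (2009).

\bibitem{Brand} R. Brand, R. Cohen, S. Haber and B. Barzel, \emph{On the most reliable graphs with fixed redundancy}, arXiv:2603.01256, 2026.

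\bibitem{BH} P. Br\"and\'en and J. Huh, \emph{Hodge--Riemann relations for Potts model partition functions}, arXiv:1811.01696. See also \emph{Lorentzian polynomials}, Ann. of Math. \textbf{192} (2020).

\bibitem{Brown} J. I. Brown, C. J. Colbourn, D. Cox, C. Graves and L. Mol, \emph{Network reliability: heading out on the highway}, Networks \textbf{77} (2021).

\bibitem{CVZ} C. Chekuri, J. Vondr\'ak and R. Zenklusen, \emph{Multi-budgeted matchings and matroid intersection via dependent rounding}, SODA 2011.

\bibitem{CT} J. Cheriyan and R. Thurimella, \emph{Approximating minimum-size $k$-connected spanning subgraphs via matching}, SIAM J. Comput. \textbf{30} (2000).

\bibitem{EJ} J. Edmonds and E. L. Johnson, \emph{Matching: a well-solved class of integer linear programs}, in Combinatorial Structures and Their Applications, Gordon and Breach, 1970.

\bibitem{GNT} M. Ghaffari, K. Nowicki and M. Thorup, \emph{Faster algorithms for edge connectivity via random 2-out contractions}, SODA 2020.

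\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}, Springer, 1988.

\bibitem{GJ} H. Guo and M. Jerrum, \emph{A polynomial-time approximation algorithm for all-terminal network reliability}, SIAM J. Comput. \textbf{48} (2019).

\bibitem{Karger} D. R. Karger, \emph{A randomized fully polynomial time approximation scheme for the all-terminal network reliability problem}, SIAM J. Comput. \textbf{29} (1999).

\bibitem{KS} D. R. Karger and C. Stein, \emph{A new approach to the minimum cut problem}, J. ACM \textbf{43} (1996).

\bibitem{KT} K. Kawarabayashi and M. Thorup, \emph{Deterministic edge connectivity in near-linear time}, J. ACM \textbf{66} (2019).

\bibitem{Ke} X. Ke, A. Khan, M. Al Hasan and R. Rezvansangsari, \emph{Reliability maximization in uncertain graphs}, arXiv:1903.08587, 2019.

\bibitem{LWZ} L. C. Lau, R. Wang and H. Zhou, \emph{Spectral sparsification by deterministic discrepancy walk}, arXiv:2408.06146, 2024.

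\bibitem{LZ} L. C. Lau and H. Zhou, \emph{A spectral approach to network design}, STOC 2020; arXiv:2003.07810.

\bibitem{LP} M. V. Lomonosov and V. P. Polesskii, \emph{An upper bound for the reliability of information networks}, Problems Inform. Transmission \textbf{7} (1971).

\bibitem{Petrank} E. Petrank, \emph{The hardness of approximation: gap location}, Comput. Complexity \textbf{4} (1994), 133--157.

\bibitem{PB} J. S. Provan and M. O. Ball, \emph{The complexity of counting cuts and of computing the probability that a graph is connected}, SIAM J. Comput. \textbf{12} (1983).

\bibitem{RR} V. Reis and T. Rothvoss, \emph{Linear size sparsifier and the geometry of the operator norm ball}, SODA 2020.

\bibitem{SW} A. Satyanarayana and R. K. Wood, \emph{A linear-time algorithm for computing $K$-terminal reliability in series-parallel networks}, SIAM J. Comput. \textbf{14} (1985).

\bibitem{Schrijver} A. Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}, Springer, 2003.

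\end{thebibliography}
\end{document}
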